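# Complexity Theorems for Variational Inequalities on the Solution Set of Arctangent Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities on the solution set of the Ky Fan inequality with the monotone, generally nonconvex bifunction $\langle d,\arctan(x-y)\rangle+\langle v,x-y\rangle$, $d\ge0$. We determine the complexity of the minimum-norm problem on a rational polytope, assuming that it has a solution and an inverse-polynomial margin. The problem takes polynomial time under convexity, is $\Delta_2^p$-complete under a quantitative form of strict paramonotonicity, and is $\Delta_3^p$-complete with neither hypothesis. The lower bounds hold for $d=v=(1,\dots,1)$. The $\Delta_2^p$ upper bound comes from a best-response iteration with complex weights. This iteration also decides in $\Delta_2^p$ whether voters described by circuits have a strict Condorcet winner.

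**Keywords** Variational inequalities · Ky Fan inequalities · Paramonotonicity · Nonconvex bifunctions · Polynomial hierarchy

**Mathematics Subject Classification (2020)** 65K15 · 90C33 · 90C60

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty and closed, and let $f:C\times C\to\mathbb R$. The *Ky Fan inequality* asks for $x\in C$ such that $f(x,y)\ge0$ for all $y\in C$. We write $\mathrm{Sol}(f,C)$ for the set of these points. Given $F:C\to\mathbb R^n$, Problem $VIKF(F,f,C)$ asks for

$$x^*\in \mathrm{Sol}(f,C)\quad\text{such that}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in \mathrm{Sol}(f,C).$$

For strongly monotone $F$ there is at most one such point.

Anh, Anh and Kuno [2] proposed a projected subgradient method for this problem on convex sets. In abridged form, their hypotheses are:

- (A₁) $f(x,\cdot)$ is convex, and its approximate subgradients satisfy a boundedness condition;
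- (A₂) $f$ is pseudomonotone with respect to $x^*$ and *strictly paramonotone*, that is, $f(y,x^*)=f(x^*,y)=0$ implies $y\in\mathrm{Sol}(f,C)$;
- (A₃) $f(\cdot,y)$ is upper semicontinuous;
- (A₄) $\mathrm{Sol}(f,C)\neq\emptyset$;
- (A₅) $F$ is Lipschitz continuous and strongly monotone.

They tested the method on a polytope with data of the form

$$f(x,y)=\sum_{j=1}^n d_j\arctan(x_j-y_j)+\langle v,x-y\rangle,\qquad F(x)=Mx+q,\tag{1.1}$$

where $d\ge0$, attributing the bifunction to Bnouhachem [4]. Since $f(x,y)=-f(y,x)$, this bifunction is monotone. However, it satisfies (A₁) only when it is linear on $C\times C$ (Lemma 2.2). We ask whether the hypotheses can be weakened to cover the family (1.1), and at what cost.

We do not use the convergence theorem of [2]. Its step rule needs a correction: for $f=0$, $F(x)=x$ and $C=\mathbb R^n$, summable upper-level steps need not bring the iterates to $0$. Our lower bounds apply to every algorithm, so they do not depend on how the rule is corrected.

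General nonconvex Ky Fan inequalities are NP-hard, because $f(x,y)=\psi(y)-\psi(x)$ encodes nonconvex minimization [10]. That argument does not apply to (1.1), where such a $\psi$ must be affine on the polytope. Algorithms for nonmonotone variational inequalities, such as [1], address the first-order condition, which for (1.1) is only a linear program.

Bifunctions like (1.1) also occur in Tversky's additive difference model of preferences [13]. The closest complexity results that we know are due to Gilboa, Goldberg, Koutsoupias and Nisan [5]. For voters described by Boolean circuits, they show that the existence of a strict Condorcet winner is hard for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and lies in the symmetric alternation class $S_2^p\supseteq\Delta_2^p$. They also show that variants without uniqueness are $\Sigma_2^p$-complete. Their alternatives form a discrete set, whereas a solution on a polytope must also withstand all fractional points.

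For $F(x)=x$, we obtain the following classification. The margin conditions are stated in Definition 2.1, and $\Delta_3^p=\mathrm P^{\Sigma_2^p}$.

| Hypothesis on the bifunction (1.1) | Complexity of approximating $x^*$ |
|---|---|
| Convexity of $f(x,\cdot)$ | Polynomial time |
| Paramonotone margin (B₂) | $\Delta_2^p$-complete |
| General margin (B₁) | $\Delta_3^p$-complete |

In this sense, convexity and paramonotonicity each save exactly one level of the polynomial hierarchy. We also give an iteration that converges for (1.1) on every compact set, provided that a solution exists and (A₂) and (A₅) hold. It uses one approximate global minimization per step. As a by-product, it lowers the bound $S_2^p$ for the Condorcet problem to $\Delta_2^p$.

Section 2 contains the definitions, the algorithm and some lemmas. Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds. Section 5 gives two small examples.

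## 2 Preliminaries

From now on, $C$ is compact and $f,F$ are given by (1.1).

**Definition 2.1** An instance of the *minimum-norm problem* consists of a nonempty polytope $C$ given by rational linear constraints, rational vectors $d\ge0$ and $v$, and rationals $r,\rho>0$ such that $\|x\|\le r$ on $C$. Its *size* is its bit length plus $\|d\|_1$. It is promised that $VIKF(F,f,C)$ with $F(x)=x$ has a solution $x^*$. The task is to output a rational point within distance $\rho$ of $x^*$.

Call $x\in C$ *remote* if $\operatorname{dist}(x,\mathrm{Sol}(f,C))>\rho^2/(200r)$. Problems $MN_1$ and $MN_2$ carry the respective further promises:

- (B₁) for every remote $x$, there is $y\in C$ with $f(y,x)\ge1$;
- (B₂) for every remote $x$, we have $f(x^*,x)\ge1$.

By compactness, multiplying $(d,v)$ by a large constant always produces (B₁), and it produces (B₂) whenever (A₂) holds. The size includes $\|d\|_1$ so that this multiplication is paid for. Thus running times are polynomial in the ratio of $\|d\|_1$ to the margin.

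We call such a problem *$\Delta_k^p$-hard* if every language in $\Delta_k^p$ can be decided in polynomial time from any valid output for one instance satisfying the promises. It is *$\Delta_k^p$-complete* if, in addition, it can be solved in deterministic polynomial time with a $\Sigma_{k-1}^p$ oracle.

**Lemma 2.2** *Let $C$ be convex. Every point of $\mathrm{Sol}(f,C)$ maximizes $\langle d+v,\cdot\rangle$ on $C$. If every $f(x,\cdot)$ is convex on $C$, then $f(x,y)=\langle d+v,x-y\rangle$ on $C\times C$.*

*Proof* The derivative of $f(x,\cdot)$ at $x$ in the direction $y-x$ is $\langle d+v,x-y\rangle$. It is nonnegative at a solution. Under convexity it is at most $f(x,y)$, and exchanging $x$ and $y$ gives equality. ∎

Under convexity, the minimum-norm problem is therefore a linear program followed by a convex quadratic program. Both take polynomial time [7].

To state the algorithm, put $g(x,y)=\langle F(\frac{x+y}2),y-x\rangle$ and define

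$$\mathcal K(x,y)=\sum_{j=1}^n d_j\operatorname{Log}\bigl(1+i(x_j-y_j)\bigr)+i\langle v,x-y\rangle,\qquad \mathcal G(x,y)=\frac{\|M\|}2\|x-y\|^2+i\,g(x,y).$$

Here $i^2=-1$ and $\operatorname{Log}$ is the principal logarithm. Both kernels are Hermitian and vanish on the diagonal, and $\operatorname{Im}\mathcal K=f$. Let $[x]$ denote the unit mass at $x$. We extend kernels to finitely supported complex measures by

$$\mathcal K(\mu,\nu)=\sum_{x,y}\mu(x)\overline{\nu(y)}\,\mathcal K(x,y).$$

**Algorithm 1** (Best responses with complex weights)

**Step 0** Choose $z\in C$, numbers $\beta_k>0$ and $\epsilon_k\ge0$, and a nonincreasing sequence $\xi_k\ge0$. Put $\mathcal K_k=\mathcal K+\xi_k\mathcal G$. Start with $\mu_0=[z]$ and $k=0$.

**Step 1** Find $y^k\in C$ and update the measure so that

$$\begin{cases}\operatorname{Im}\mathcal K_k(\mu_k,[y^k])\le\min_{y\in C}\operatorname{Im}\mathcal K_k(\mu_k,[y])+\epsilon_k,\\[1mm] \mu_{k+1}=\dfrac{i\mu_k+\beta_k[y^k]}{i+\beta_k}.\end{cases}$$

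**Step 2** Increase $k$ by one and return to Step 1.

Every $\mu_k$ has total mass one. With $i$ replaced by $1$ in the update, this would be weighted fictitious play [11]. Juditsky and Nemirovski [6] showed that linear minimization oracles solve affine monotone variational inequalities at rate $O(k^{-1/2})$. Algorithm 1 is a method of that kind in the feature space of the kernel. What matters here is that its constant is only logarithmic in the diameter of $C$.

The first part of the next lemma is classical in the theory of negative definite kernels [3].

**Lemma 2.3** *If $\nu$ has total mass zero, then $\mathcal K(\nu,\nu)\le0$ and $\mathcal G(\nu,\nu)\le0$.*

*Proof* Both numbers are real, and terms depending on only one argument contribute nothing. From

$$\operatorname{Log}(1+it)=\int_0^\infty(1-e^{-ist})\frac{e^{-s}}s\,ds$$

we obtain

$$\mathcal K(\nu,\nu)=-\sum_jd_j\int_0^\infty\Bigl|\sum_x\nu(x)e^{-isx_j}\Bigr|^2\frac{e^{-s}}s\,ds\le0.$$

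Let $B=(M-M^T)/2$. Up to terms depending on one argument, $g(x,y)$ equals $\langle Bx,y\rangle$. With $\zeta=\sum_x\nu(x)x\in\mathbb C^n$, we get

$$\mathcal G(\nu,\nu)=-\|M\|\|\zeta\|^2+i\bar\zeta^TB\zeta\le0,$$

since $\|B\|\le\|M\|$. ∎

The lower bounds use the functions

$$\theta(s)=2\arctan s-\arctan 2s,\qquad \eta(s,t)=2\arctan s-\arctan(s+t)-\arctan(s-t).$$

**Lemma 2.4**

(a) *The function $\theta$ is odd and strictly increasing, and $\theta(s)\ge\pi/2-2/s$ for $s>0$. In particular, $\theta(s)\ge1$ for $s\ge4$.*

(b) *If $s_1\ge\dots\ge s_m\ge0$ and $m\geq2$, then $\sum_j\arctan s_j-\arctan\sum_js_j\ge\theta(s_2)$.*

(c) *The function $\eta$ is odd in $s$. For $s\ge0$ we have $\eta(s,t)\ge0$, and $\eta(s,t)\ge\theta(s)$ if $|t|\ge s$. If $s>0$ and $|t|\le s/2$, then $\eta(s,t)\le4/s$.*

*Proof* Part (a) follows by differentiation and from $\pi/2-1/s\le\arctan s\le\pi/2$. The left side of (b) is nondecreasing in each $s_j$, so we may lower $s_1$ to $s_2$ and $s_3,\dots,s_m$ to zero.

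For $s\ge0$, the function $\eta(s,\cdot)$ is even. Its derivative is $(1+(s-t)^2)^{-1}-(1+(s+t)^2)^{-1}$, which is nonnegative for $t\ge0$. Moreover, $\eta(s,0)=0$ and $\eta(s,s)=\theta(s)$. Finally, $|t|\le s/2$ gives $\eta(s,t)\le\pi-2\arctan(s/2)\le4/s$. ∎

For a 3-CNF formula $\Psi(\alpha,\alpha')$ in two blocks of variables, call $\alpha$ *good* if $\Psi(\alpha,\cdot)$ is unsatisfiable.

**Lemma 2.5** (See [8, 9, 12]) *Computing the lexicographically largest satisfying assignment of a satisfiable 3-CNF formula is $\Delta_2^p$-hard. Computing the lexicographically largest good $\alpha$, given that one exists, is $\Delta_3^p$-hard. Deciding whether a good $\alpha$ exists is $\Sigma_2^p$-complete.*

## 3 Convergence Results

Put $D=\max_{x,y\in C}2\operatorname{Re}\mathcal K_0(x,y)$. When $\xi_0=0$, we have

$$D\le\|d\|_1\log\bigl(1+(\operatorname{diam}C)^2\bigr).\tag{3.1}$$

**Theorem 3.1** *Let $C$ be nonempty and compact, not necessarily convex, and let $f,F$ be given by (1.1).*

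(a) *Let $H$ be a positive integer, and take $\xi_k=0$, $\beta_k=1/H$ and $\epsilon_k=\epsilon$. Then*

$$\frac1{H^2}\sum_{k<H^2}f(w,y^k)\le\frac DH+\epsilon\qquad\forall w\in C.$$

(b) *Let $F$ be $\kappa$-strongly monotone, and suppose that $VIKF(F,f,C)$ has a solution $x^*$ satisfying* (A₂). *Suppose that $0<\xi_k\searrow0$, $\sum_k\beta_k\xi_k=\infty$ and $(\beta_k+\epsilon_k)/\xi_k\to0$. Then*

$$x^k:=\frac{\sum_{l\le k}\beta_l\xi_ly^l}{\sum_{l\le k}\beta_l\xi_l}\longrightarrow x^*.$$

For example, (b) allows $\beta_k=\epsilon_k=(k+1)^{-1/2}$ and $\xi_k=(k+1)^{-1/4}$.

Fix $w\in C$ and put $V_k=-\mathcal K_k(\mu_k-[w],\mu_k-[w])$. Then $V_k\ge0$ by Lemma 2.3, and $V_0\le D$. We prove the theorem in two claims.

**Claim 1** For every $k$,

$$V_{k+1}\le V_k-2\beta_k\bigl(f(w,y^k)+\xi_kg(w,y^k)\bigr)+2\beta_k\epsilon_k+\beta_k^2D.\tag{3.2}$$

*Proof* Let $\nu=\mu_k-[w]$ and $\nu'=[y^k]-[w]$. The update reads

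$$(i+\beta_k)(\mu_{k+1}-[w])=i\nu+\beta_k\nu'.$$

Since $\xi_{k+1}\le\xi_k$, Lemma 2.3 gives

$$\begin{aligned}(1+\beta_k^2)V_{k+1}&\le-\mathcal K_k(i\nu+\beta_k\nu',\,i\nu+\beta_k\nu')\\&=V_k-\beta_k^2\mathcal K_k(\nu',\nu')+2\beta_k\operatorname{Im}\mathcal K_k(\nu,\nu').\end{aligned}$$

Here $-\mathcal K_k(\nu',\nu')=2\operatorname{Re}\mathcal K_k(w,y^k)\le D$. By the choice of $y^k$,

$$\begin{aligned}\operatorname{Im}\mathcal K_k(\nu,\nu')&=\operatorname{Im}\bigl(\mathcal K_k(\mu_k,[y^k])-\mathcal K_k(\mu_k,[w])-\mathcal K_k(w,y^k)\bigr)\\&\le\epsilon_k-f(w,y^k)-\xi_kg(w,y^k).\end{aligned}$$

This proves (3.2). ∎

**Claim 2** Assertions (a) and (b) hold.

*Proof* Summing (3.2) over $k<H^2$ gives (a).

For (b), take $w=x^*$ and fix $\lambda>0$. The compact set $\{y\in C:\langle F(x^*),y-x^*\rangle\le-\lambda\}$ does not meet $\mathrm{Sol}(f,C)$. By (A₂), $f(x^*,\cdot)$ is bounded away from zero on this set. It is nonnegative on the rest of $C$. Hence, for all large $k$,

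$$f(x^*,y)+\xi_k\langle F(x^*),y-x^*\rangle\ge-\lambda\xi_k\qquad\forall y\in C.$$

Also, $g(x^*,y)\ge\langle F(x^*),y-x^*\rangle+\frac\kappa2\|y-x^*\|^2$. For large $k$, inequality (3.2) therefore yields

$$\kappa\beta_k\xi_k\|y^k-x^*\|^2\le V_k-V_{k+1}+\beta_k\xi_k\Bigl(2\lambda+\frac{2\epsilon_k+D\beta_k}{\xi_k}\Bigr).$$

Summation and Jensen's inequality give $\limsup_k\kappa\|x^k-x^*\|^2\le2\lambda$. Let $\lambda\to0$. ∎

**Theorem 3.2** *Problem $MN_2$ can be solved in deterministic polynomial time with an NP oracle. Problem $MN_1$ can be solved in deterministic polynomial time with a $\Sigma_2^p$ oracle.*

*Proof* We first discretize. Every point of $C$ is a convex combination of at most $n+1$ vertices, and its weights can be rounded. Hence the set $C_b$ of rational points of $C$ whose bit length is at most a suitable polynomial in $b$ and the size is $2^{-b}$-dense in $C$.

Consider a function on $C$ whose values and Lipschitz constant are at most $2^{\mathrm{poly}}$, and which can be evaluated to any given number of bits in polynomial time. With an NP oracle, it can be minimized to within $1/40$ in polynomial time. Indeed, one uses binary search on its approximate value over $C_b$ and then determines the bits of a minimizer. The functions $\log$ and $\arctan$ can be evaluated in this way.

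Next, if $y\in C$ is not remote, then the variational inequality gives $\langle x^*,y-x^*\rangle\ge-\rho^2/200$. Thus

$$\|y\|^2-\|x^*\|^2\ge\|y-x^*\|^2-\rho^2/100.\tag{3.3}$$

*Problem $MN_2$.* Identify $C$ with the compact set $\{(x,-10\|x\|^2/\rho^2):x\in C\}$, and use the coefficient vectors $(d,1/4)$ and $(v,0)$ on this set. The resulting bifunction is

$$\hat f(x,y)=f(x,y)+\frac14\arctan\frac{10(\|y\|^2-\|x\|^2)}{\rho^2}.$$

If $y$ is remote, then $\hat f(x^*,y)\ge1-\pi/8$ by (B₂). Otherwise, (3.3) gives

$$\hat f(x^*,y)\ge\frac14\arctan\Bigl(\frac{10\|y-x^*\|^2}{\rho^2}-\frac1{10}\Bigr).$$

Consequently $\hat f(x^*,y)\ge-1/40$ on $C$, and $\hat f(x^*,y)\ge\pi/16$ whenever $\|y-x^*\|>\rho/3$.

Apply Theorem 3.1(a) to $\hat f$, with $\epsilon=1/40$ and $H\ge40D$. By (3.1), $H$ can be chosen polynomial in the size. Each $\mu_k$ is a sum of $k+1$ point masses. Their coefficients are Gaussian rationals of modulus at most one and of polynomial bit length. Hence all $H^2$ subproblems can be solved as above on a single set $C_b$.

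The average of $\hat f(x^*,y^k)$ is at most $1/20$, whereas $\frac12(\frac\pi{16}-\frac1{40})>\frac1{20}$. So more than half of the iterates lie within $\rho/3$ of $x^*$. Output any iterate that is within $2\rho/3$ of more than half of the iterates. Such an iterate exists, and it is within $\rho$ of $x^*$.

*Problem $MN_1$.* Choose $b$ so that moving one argument by at most $2^{-b}$ within $C$ changes $f$ by at most $1/10$ and $\|\cdot\|^2$ by at most $\rho^2/2$. Let $\tilde f$ be a polynomial-time approximation of $f$ with error at most $1/10$. Call $x\in C_b$ *accepted* if $\tilde f(y,x)\le1/2$ for all $y\in C_b$.

An accepted point satisfies $f(y,x)\le7/10$ for all $y\in C$, so it is not remote by (B₁). A point of $C_b$ nearest to $x^*$ is accepted. Acceptance is a coNP property, so binary search with a $\Sigma_2^p$ oracle finds an accepted point $x$ of least norm. By (3.3), $\|x-x^*\|^2\le\rho^2/2+\rho^2/100$. ∎

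**Corollary 3.3** *Let Boolean circuits compute integer utilities $u_1(a),\dots,u_m(a)$, written in binary, for $a\in\{0,1\}^N$. In deterministic polynomial time with an NP oracle, one can decide whether some $a^*$ satisfies*

$$\sum_{j=1}^m\operatorname{sgn}\bigl(u_j(a^*)-u_j(a)\bigr)>0\qquad\forall a\ne a^*,$$

*and find it if it exists.*

*Proof* Take $C=\{2m\,u(a):a\in\{0,1\}^N\}$, $d=(1,\dots,1)$ and $v=0$. For integers $t$ we have $|\arctan(2mt)-\frac\pi2\operatorname{sgn}t|\le1/(2m)$. If $a^*$ exists, then

$$f(2m\,u(a^*),2m\,u(a))\ge\pi/2-1/2>1\qquad\forall a\ne a^*.$$

Apply Theorem 3.1(a) with $\epsilon=1/4$ and $H\ge4D$, solving each subproblem over the strings $a$. By (3.1), polynomially many steps suffice. One of the strings returned must be $a^*$, and each can be tested with one NP query. ∎

Together with the hardness result of [5], this shows that the Condorcet problem is $\Delta_2^p$-complete.

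## 4 Lower Bounds

**Theorem 4.1** *The following statements hold even for $d=v=(1,\dots,1)$ and polytopes $C\subset\mathbb R^n_+$.*

(a) *Problem $MN_2$ is $\Delta_2^p$-hard, even when $f(x^*,y)>0$ for every $y\in C\setminus\{x^*\}$. Such instances satisfy* (A₂)–(A₅) *and have the same solution for every $F$.*

(b) *Problem $MN_1$ is $\Delta_3^p$-hard.*

(c) *It is $\Sigma_2^p$-hard to distinguish the case $\mathrm{Sol}(f,C)\ne\emptyset$ from the case in which every $x\in C$ has some $y\in C$ with $f(y,x)\ge1$.*

Thus, unless $\mathrm P=\mathrm{NP}$, the global minimizations in Algorithm 1 cannot be replaced by polynomially many polynomial-time steps. Unless $\Sigma_2^p=\Delta_2^p$, even polynomially many NP queries do not suffice without paramonotonicity.

We start from a standard relaxation by local marginals (see [14]). Let $\Phi$ be a satisfiable CNF formula in $N\ge4$ variables, with at most four literals per clause. Below, $T$ ranges over all four-element subsets of $\{1,\dots,N\}$, and $\sigma$ ranges over $\{0,1\}^T$. Let $P$ be the polytope of vectors $p=((p_j),(p_{T,\sigma}))$ such that

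$$p_{T,\sigma}\ge0,\qquad\sum_\sigma p_{T,\sigma}=1,\qquad\sum_{\sigma:\,\sigma_j=1}p_{T,\sigma}=p_j\quad(j\in T),$$

and $p_{T,\sigma}=0$ whenever $\sigma$ falsifies a clause whose variables lie in $T$.

A satisfying assignment $a$ defines a point $\hat a\in P$ by $\hat a_j=a_j$ and $\hat a_{T,a_T}=1$, where $a_T$ is the restriction of $a$ to $T$. For $p\in P$, put

$$\Delta(a,p)=\max_j|p_j-a_j|.$$

For each $T$, take the second largest of the fifteen numbers $p_{T,\sigma}$ with $\sigma\ne a_T$. Let $\omega(a,p)$ be the maximum of these values over $T$. Finally, define

$$\Lambda=2^{2N+5},\qquad\ell(\tau)=\sum_{j=1}^N2^{N-j}\tau_j,\qquad\Pi(\tau)=2\sum_{T,\sigma}\arctan(\Lambda\tau_{T,\sigma}).$$

Applying Lemma 2.4(b) to each $T$ gives

$$\Pi(R(p-\hat a))\ge2\theta(R\Lambda\,\omega(a,p))\ge0\qquad\forall R>0.\tag{4.1}$$

We prove the theorem in five claims. The first shows that this penalty is relatively small only near segments that join $a$ to other satisfying assignments.

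**Claim 1** Write $\Delta=\Delta(a,p)$ and $\omega=\omega(a,p)$. If $\Delta>42\omega$, then there is a satisfying assignment $b\ne a$ such that

$$|p_j-a_j-\Delta(b_j-a_j)|\le14\omega\qquad(1\le j\le N).\tag{4.2}$$

*Proof* Put $E=14\omega$ and $t_j=|p_j-a_j|$. For each $T$, choose $\sigma^T\ne a_T$ of largest mass, and call that mass $m_T$. For $j\in T$, the number $t_j$ is the total mass of the $\sigma$ with $\sigma_j\ne a_j$. Therefore

$$\sigma^T_j\ne a_j\ \Rightarrow\ m_T\le t_j\le m_T+E,\qquad\qquad \sigma^T_j=a_j\ \Rightarrow\ t_j\le E.\tag{4.3}$$

Choose $j_0$ with $t_{j_0}=\Delta>3E$. Given $j$, take $T$ containing $j$ and $j_0$. Then (4.3) gives $m_T\ge\Delta-E$. Hence either $t_j\le E$ or $t_j\ge\Delta-E>2E$. Let $J$ be the set of indices of the second kind, and obtain $b$ by flipping $a$ on $J$. Then $b\ne a$, and (4.2) holds.

If $T$ misses $J$, then $b_T=a_T$. If $T$ meets $J$, then (4.3) shows that $\sigma^T$ differs from $a$ throughout $T\cap J$ and that $m_T>E$. By (4.3) again, $\sigma^T$ agrees with $a$ on $T\setminus J$. Thus $b_T=\sigma^T$, which has positive mass. In both cases $b_T$ falsifies no clause. The variables of every clause lie in some $T$, so $b$ satisfies $\Phi$. ∎

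We use two choices of $\Phi$, each with a function $h$.

*Construction I.* Let $\Phi$ be a satisfiable 3-CNF formula, and put

$$h(\tau)=\Pi(\tau)-\theta(\ell(\tau)).$$

*Construction II.* Let $\Psi(\alpha,\alpha')$ be a 3-CNF formula with $\alpha=(a_1,\dots,a_m)$ and $\alpha'=(a_{m+1},\dots,a_{N-1})$. By padding, assume that $m\ge5$. Form $\Phi$ by adding the literal $\neg a_N$ to each clause of $\Psi$ and adding the clauses $a_N\vee\neg a_j$ for $m<j<N$.

The satisfying assignments with $a_N=0$ are exactly the vectors $(\alpha,0)$ with $\alpha\in\{0,1\}^m$. Those with $a_N=1$ correspond to the satisfying assignments of $\Psi$. On $P$ we have $p_j\le p_N$ for $m<j<N$. Put

$$h(\tau)=\Pi(\tau)+2\sum_{j=1}^m\eta(\tau_N,2\tau_j)-\theta(\tau_N).$$

**Claim 2** In either construction, one can compute in polynomial time numbers $R\ge40N$, $r$ and $\rho$, an injective affine map $x:P\to\mathbb R^n_+$, and linear constraints describing $C=x(P)$. They satisfy $\|x\|\le r$ on $C$ and, for $d=v=(1,\dots,1)$, the following:

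1. $f(x(p),x(p'))=h(R(p'-p))$ for all $p,p'\in P$.
2. If $x(\hat a)\in\mathrm{Sol}(f,C)$ and $x(p)$ is remote, then $R\Delta(a,p)>8$.
3. If $a,b$ satisfy $\Phi$ and $a$ is lexicographically larger than $b$, then $\langle x(\hat a),x(\hat b)-x(\hat a)\rangle\ge0$.
4. The assignment $a$ can be recovered in polynomial time from any rational point within $\rho$ of $x(\hat a)$.

*Proof* Repeat terms with coefficient two, absorb minus signs into the arguments, and add the cancelling pair $\arctan\ell+\arctan(-\ell)$. This writes

$$h=\sum_{\nu=1}^n\arctan\ell_\nu,\qquad n=O(N^4),\qquad\ell_1=\ell.$$

Each $\ell_\nu$ is one of the linear forms $\Lambda\tau_{T,\sigma}$, $\pm\ell$, $2\ell$, $\pm\tau_N$, $2\tau_N$ and $-\tau_N\pm2\tau_j$. The forms coming from a single $\theta$ or $\eta$ sum to zero, and those coming from $\Pi$ have constant sum on $P$. So $\sum_\nu\ell_\nu$ is constant on $P$.

For each $T$, the mass of $p$ outside $a_T$ is at most $4\Delta(a,p)$. Hence

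$$|\ell_\nu(p)|\le\Lambda,\qquad|\ell_\nu(p-\hat a)|\le4\Lambda\Delta(a,p).\tag{4.4}$$

Put $Z_1=\Lambda+4n\Lambda^2$ and $Z_\nu=\Lambda$ for $\nu>1$. Define

$$r_0=2nZ_1,\quad R=6400n\Lambda r_0,\quad r=Rr_0,\quad\rho=R,\quad x_\nu(p)=R(Z_\nu-\ell_\nu(p)).$$

These numbers have polynomial bit length. By (4.4), $x(p)\ge0$ and $\|x(p)\|\le r$.

Each $p_{T,\sigma}$ equals $1-x_\nu/(R\Lambda)$ for a suitable $\nu$, and the $p_j$ are sums of these entries. This gives injectivity and a description of $C$ by linear constraints. Rounding the same expression gives assertion 4.

The coordinate sum is constant on $C$, so the linear part of $f$ vanishes there. This proves assertion 1. Assertion 2 follows from $\rho^2/(200r)=32n\Lambda$ and $\|x(p)-x(\hat a)\|\le4n\Lambda R\Delta(a,p)$.

In assertion 3 we have $\ell(\hat a)-\ell(\hat b)\ge1$. The first coordinate contributes at least $4n\Lambda^2R^2$ to the inner product, and every other coordinate contributes at least $-4\Lambda^2R^2$. ∎

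We now abbreviate $f(x(p),x(p'))$ to $f(p,p')$. Note that $\Delta(a,p)=0$ implies $p=\hat a$.

**Claim 3** In Construction I, let $a$ be the lexicographically largest satisfying assignment. Then

$$f(\hat a,p)\ge\theta(R\Delta(a,p)/2)\qquad\forall p\in P.$$

*Proof* Write $\Delta$ and $\omega$ as in Claim 1. By (4.1),

$$f(\hat a,p)\ge2\theta(R\Lambda\omega)+\theta\bigl(R(\ell(\hat a)-\ell(p))\bigr).$$

Suppose first that $\Delta\le2^{N+5}\omega$. Then $\Lambda\omega\ge2^N\Delta\ge|\ell(\hat a)-\ell(p)|$, so $f(\hat a,p)\ge\theta(2^NR\Delta)$.

Otherwise, Claim 1 gives a satisfying assignment $b\ne a$, and $\ell(\hat a)-\ell(\hat b)\ge1$. By (4.2),

$$\ell(\hat a)-\ell(p)\ge\Delta-14\cdot2^N\omega\ge\Delta/2.$$

The claim follows in both cases. ∎

**Claim 4** In Construction II, if $\alpha$ is good and $a=(\alpha,0)$, then $f(\hat a,p)\ge0$ for all $p\in P$.

*Proof* Put $s=p_N$. For every assignment $a$ of the form $(\alpha,0)$, with $\alpha$ good or not, (4.1) and Lemma 2.4(c) give

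$$f(\hat a,p)\ge2\theta(R\Lambda\omega)+2\max_{j\le m}\eta\bigl(Rs,2R(p_j-a_j)\bigr)-\theta(Rs).\tag{4.5}$$

The first two terms are nonnegative. If $s\le42\omega$, then the first is at least $\theta(Rs)$, and we are done.

Otherwise $\Delta\ge s>42\omega$, and Claim 1 gives a satisfying assignment $b$. Since $p_N>14\omega$, inequality (4.2) forces $b_N=1$. As $\alpha$ is good, $b_j\ne a_j$ for some $j\le m$. For this index, $|p_j-a_j|\ge\Delta-14\omega\ge s/2$. By Lemma 2.4(c), the second term of (4.5) is at least $2\theta(Rs)$. ∎

**Claim 5** In Construction II, let $p\in P$. Round $(p_1,\dots,p_m)$ to a nearest $\alpha^0\in\{0,1\}^m$, and put $c=(\alpha^0,0)$. Then

$$\max_{p'\in P}f(p',p)\ge\theta(R\Delta(c,p)).\tag{4.6}$$

If $\alpha^0$ is not good, this maximum is also at least $1$.

*Proof* Put $s=p_N$ and $u=\max_{j\le m}|p_j-c_j|\le1/2$. Then $\Delta(c,p)=\max\{u,s\}$. Let $u$ be attained at $j_0\le m$. Choose $T\subset\{1,\dots,m\}$ containing $j_0$, and an index $l\le m$ outside $T$.

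Each value of $\sigma_{j_0}$ has total mass at least $u$. Hence two different elements of $\{0,1\}^T$ have mass at least $u/8$. Choose $a=(\alpha,0)$ so that $a_T$ differs from both and $a_l=1-c_l$. Then $\omega(a,p)\ge u/8$ and $|p_l-a_l|\ge1/2\ge s/2$. By (4.5),

$$f(\hat a,p)\ge2\theta(R\Lambda u/8)+\theta(Rs)\ge\theta(R\max\{u,s\}).$$

This proves (4.6).

Now let $\alpha^0$ not be good. If $\Delta(c,p)>1/8$, then the right side of (4.6) is at least $1$. Otherwise, take a satisfying assignment $b$ that begins with $\alpha^0$ and has $b_N=1$. Put $\tau=R(p-\hat b)$ and $S=R(1-s)\ge R/2$. Then $\tau_N=-S$, and $|2\tau_j|\le R/4\le S/2$ for $j\le m$. By (4.1) and Lemma 2.4,

$$f(\hat b,p)\ge\theta(S)-\frac{8m}S\ge\frac\pi2-\frac{16m+4}R\ge1.$$

This proves the claim. ∎

*Proof of Theorem 4.1* In Construction I, Claim 3 shows that $x^*=x(\hat a)$ satisfies $f(x^*,y)>0$ for all $y\ne x^*$. By skew-symmetry, $\mathrm{Sol}(f,C)=\{x^*\}$. Hence (A₂)–(A₅) hold. Claims 2 and 3 give (B₂), since $\theta(4)\ge1$. Any valid output determines $a$, so Lemma 2.5 proves (a).

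In Construction II, Claims 4 and 5 give

$$\mathrm{Sol}(f,C)=\{x(\hat a):a=(\alpha,0),\ \alpha\text{ good}\}.$$

Suppose that a good $\alpha$ exists. By assertion 3 of Claim 2, the lexicographically largest one gives the solution of $VIKF(F,f,C)$ for $F(x)=x$. Claim 5 and assertion 2 of Claim 2 give (B₁). Any valid output determines this $\alpha$, so Lemma 2.5 proves (b).

If no good $\alpha$ exists, Claim 5 gives $\max_yf(y,x)\ge1$ for every $x\in C$. With Lemma 2.5, this proves (c). ∎

The hard polytopes have exponentially large coordinates, and $\langle d+v,\cdot\rangle$ is constant on them. Some degeneracy of the latter kind is unavoidable. By Lemma 2.2, if this linear function has a unique maximizer, then no other point can be a solution.

## 5 Illustration

**Example 5.1** Let $C=\{(t,2-2t):0\le t\le1\}$, $d=v=(2,1)$ and $F(x)=x$. In terms of the parameter, $f(t,t')=\theta(t-t')$. So (A₂)–(A₅) hold, and $x^*=(1,0)$.

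For bifunctions (1.1), the implementation in [2] uses $-(d+v)$ in place of a subgradient. This vector is orthogonal to the segment $C$, and so is $F(4/5,2/5)$. Started at $(4/5,2/5)$, that iteration never moves, whatever its step sizes are. The averages in Theorem 3.1(b) converge to $(1,0)$.

**Example 5.2** Let $C=\{x\in[0,1]^3:x_1+x_2+x_3=2\}$ and $d=v=(1,1,1)$. Write $x_j=1-p_j$, so that $p$ ranges over the unit simplex and

$$f(p,p')=\sum_{j=1}^3\arctan(p'_j-p_j).$$

By Lemma 2.4(b), every vertex is a solution. Any other point $p'$ has two positive entries, and the vertex $p$ corresponding to the third index gives $f(p,p')>0$. Hence $\mathrm{Sol}(f,C)$ consists of exactly the three vertices. This is the mechanism by which the penalty $\Pi$ enforces integrality in Section 4, although $f$ depends only on $x-y$.
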